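\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\rk}{\operatorname{\mathsf{rk}}}
\newcommand{\lub}{\operatorname{\mathsf{lub}}}
\newcommand{\exit}{\rightsquigarrow}
\newcommand{\sys}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A Short Decidability Proof for Trace Boundedness]{A Short
  Decidability Proof for Trace Boundedness in $\infty$-Effective cd-WSTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of a theorem of Chambart, Finkel, and Schmitz
  (\emph{Theor. Comput. Sci.}, 2016): trace boundedness is decidable
  for $\infty$-effective complete deterministic well-structured
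  transition systems (cd-WSTS), and a bounded expression can be
  computed whenever one exists.  We treat the problem as one of
  termination, for a derived relation whose steps accelerate a loop
  and then leave it.  Two elementary lemmas show that a finite
  reachability tree for this relation either refutes trace
  boundedness or spells out a bounded expression.  The only outside
  result in the proof is K\H{o}nig's Lemma.
\end{abstract}
\maketitle

\section{Introduction}

\subsubsection*{General Context}
A language is \emph{bounded}, in the sense of \citet{GS64}, if it is
included in $w_1^\ast\cdots w_n^\ast$ for some words $w_1,\dots,w_n$.
When the traces of a system form such a language, the words $w_i$ tell
a forward analysis which loops to accelerate and in which
order~\citep{BFLS05}.  It is therefore useful to recognize \emph{trace
bounded} systems and to find their words $w_i$.

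\subsubsection*{The Well Structured Case}
\Citet{CFS16} solve both problems for the $\infty$-effective complete
deterministic well-structured transition systems (cd-WSTS) of
\citet{FG12}, which include the completions of reset/transfer Petri
nets and of functional lossy channel systems.  Their proof combines
two semi-algorithms.  One enumerates bounded expressions and tests
each of them by complementation and backward coverability.  The other
looks for an \emph{increasing fork}, and its correctness takes five
lemmas.  To show that a fork forces unboundedness, they turn
accelerated runs into finite ones, pump twice in a finite automaton,
and invoke a criterion of Ginsburg and Spanier.  For the converse,
they build an infinite sequence of unbounded languages by quotients
and removals.  A finer analysis in their Section~5.3 bounds the depth
of the search for a fork.

We know of no other proof of this theorem.  Boundedness has since been
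shown decidable for the languages of vector addition systems by
\citet{CHZ18}, and for suitably effective classes of amalgamation
systems by \citet{ASSZ24}, but neither framework contains the WSTS.
The Karp-Miller trees of \citet{BFG20} deal with coverability and
liveness in a subclass of WSTS.

\subsubsection*{This Work}
We prove the same theorem in Section~\ref{sec:dec} with a single
forward algorithm.  Call \emph{exit} a step that reaches a loop,
accelerates it, and then deviates from it.  The proof consists of two
observations.
\begin{enumerate}
\item Up to a computable bounded prefix, the traces of a state are
  accounted for by finitely many exits (Lemma~\ref{lem:cover}).
\item Every exit uses up one star of a bounded expression
  (Lemma~\ref{lem:rank}).
\end{enumerate}
Thus a cd-WSTS is trace bounded exactly when its exits terminate,
which the usual tree construction detects.  The bounded expression is
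read off the tree.  The proof involves no automata, no enumeration of
expressions, no backward algorithm, and no theorem on bounded
languages.

The idea of accelerating a loop and then forbidding it comes from
\citet[Lemmas~10 and~11]{CFS16}, and we use continuity as they do in
their Lemma~6.  The tree is the finite reachability tree of
\citet{F90} \citep[see also][]{FS01}, a descendant of the construction
of \citet{KM69}.  What we add is the reduction to termination, with a
ranking function that plays the part of the number of loops left
along a path in a flat automaton.

Section~\ref{sec:more} is not needed for the theorem.  It recovers the
characterization by increasing forks from the same two lemmas, and
discusses final states.

\section{Background}

\subsection{A Running Example}\label{sub:ex}
We use a one-counter version of the net in \citep[Figure~3]{CFS16}.
Its states are the pairs in $\{p,q\}\times(\nat\cup\{\omega\})$, with
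$(p,0)$ initial, and two states with the same first component are
compared by their counters.  Its transitions are
\[
  (p,n)\xrightarrow{a}(p,n+1),\qquad
  (p,n)\xrightarrow{b}(q,n),\qquad
  (q,n+1)\xrightarrow{c,\,d}(q,n),
\]
where $\omega+1=\omega$.  Its traces are the prefixes of the words in
$\bigcup_{n\in\nat}a^nb\{c,d\}^n$.  They form an unbounded language,
although each reachable state $(q,n)$ has only finitely many traces.

\subsection{Definitions}

\subsubsection{Languages}
Fix a finite alphabet $\Sigma$.  A \emph{bounded expression} is a
product $w_1^\ast\cdots w_n^\ast$ with $n\geq0$ and
$w_i\in\Sigma^+$; we identify it with the language it denotes.  Every
bounded expression contains the empty word $\varepsilon$, and a
concatenation of bounded expressions is again one.  A language is
\emph{bounded} if some bounded expression includes it.

\subsubsection{Orderings}
An ordering is a \emph{wqo} if every infinite sequence
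$s_0,s_1,\dots$ has indices $i<j$ with $s_i\leq s_j$.  It is a
\emph{dcpo} if every directed set $D$ has a least upper bound
$\lub D$.  A subset of a dcpo is \emph{open} if it is upward closed
and meets every directed set whose lub it contains.  A partial
function is \emph{partial continuous} if it is monotonic, has an open
domain, and preserves the lubs of directed subsets of its domain.

\subsubsection{Complete Deterministic WSTS}
A \emph{cd-WSTS} $\sys$ has a set of states $(S,\leq)$ that is both a
wqo and a dcpo, an initial state $s_0$, and a partial continuous
function $s\mapsto s\cdot a$ for each $a\in\Sigma$.  (The usual
definition also asks for the dcpo to be continuous, which we shall not
need.)  Words act from left to right, and $T(s)$ is the set of
\emph{traces} of $s$, i.e.\ of words $w$ such that $s\cdot w$ is
defined.  The system is \emph{trace bounded} if $T(s_0)$ is bounded.
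By monotonicity,
\begin{equation}\label{eq:mono}
  s\leq t\quad\text{implies}\quad T(s)\subseteq T(t)\;.
\end{equation}

The domain of every word is open, by induction on its length.  Indeed,
let $D$ be directed with $aw\in T(\lub D)$.  The elements of $D$ where
$a$ is defined form a cofinal subset $D'$, so that
$(\lub D)\cdot a=\lub(D'\cdot a)$, and by induction $w$ is defined on
some element of $D'\cdot a$.

\subsubsection{Accelerations}
If $u\in\Sigma^+$ and $s\leq s\cdot u$, then monotonicity yields a
chain $s\leq s\cdot u\leq s\cdot u^2\leq\cdots$, whose lub is the
\emph{acceleration} $s\cdot u^\omega$.  Otherwise $s\cdot u^\omega$ is
undefined.  By \eqref{eq:mono} and the openness of domains, we have an
increasing union
\begin{equation}\label{eq:acc}
  T(s\cdot u^\omega)=\bigcup_{k\in\nat}T(s\cdot u^k)\;.
\end{equation}

\subsection{Working Hypotheses}
We say that a cd-WSTS is \emph{$\infty$-effective} if it comes with
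procedures that
\begin{itemize}
\item decide $\leq$,
\item given $s$ and $a$, decide whether $s\cdot a$ is defined and if
  so compute it, and
\item given $s$ and $u$ with $s\leq s\cdot u$, compute
  $s\cdot u^\omega$.
\end{itemize}
This asks for no more than \citet{CFS16} do.  They use the name for
the third item, and assume throughout that their systems are
\emph{$\mathsf{Pred}$-effective}: the ordering and the transition
relation are decidable, and one can compute a finite basis of
$\{s\mid s\cdot a\geq t\}$ from $a$ and $t$.  Letting $t$ range over
the finite basis of $S$ from which their backward test starts gives a
basis of the domain of $a$, and $s\cdot a$ is then found by searching
through the states.

\section{Deciding Trace Boundedness}\label{sec:dec}
This section proves the following result, which is Theorem~2
in~\citep{CFS16}.

\begin{theorem}[Chambart, Finkel, and Schmitz]\label{thm:main}
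  There is an algorithm that, given an $\infty$-effective cd-WSTS,
  decides whether it is trace bounded and, if so, returns a bounded
  expression that includes its trace set.
\end{theorem}

The algorithm explores the following relation.

\begin{definition}
  There is an \emph{exit} from $s$ to $t$, written $s\exit t$, if
  \[
    t=s\cdot x\,u^\omega v
  \]
  for some $x\in\Sigma^\ast$ and $u,v\in\Sigma^+$ such that
  $|v|\leq|u|$ and $v$ is not a prefix of~$u$.
\end{definition}

In the running example, $a^\omega b$ and $c^\omega d$ give the exits
$(p,0)\exit(q,\omega)\exit(q,\omega)$.  The second one can be repeated
forever, and this is how unboundedness will be detected.

\subsection{Trace Boundedness}
Every long trace runs into a loop, which it either follows to its end
or leaves.  The first lemma records this.

\begin{lemma}\label{lem:cover}
  For each state $s$ of a cd-WSTS, there are a finite set
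  $X(s)\subseteq\{t\mid s\exit t\}$ and a bounded expression $E(s)$
  such that
  \[
    T(s)\subseteq E(s)\cup\bigcup_{t\in X(s)}E(s)\,T(t)\;.
  \]
  Both are computable from $s$ if the system is $\infty$-effective.
\end{lemma}
\begin{proof}
  Say that a trace of $s$ \emph{loops} if it has a prefix $xu$ with
  $u\neq\varepsilon$ and $s\cdot x\leq s\cdot xu$.  The traces that do
  not loop form a finitely branching tree, which has no infinite
  branch since $\leq$ is a wqo.  By K\H{o}nig's Lemma, there is an $N$
  such that all the traces of length $N$ loop; we find one by trying
  $N=1,2,\dots$ in turn.  Let $X(s)$ be the set of targets of the exits
  $s\cdot xu^\omega v$ with $|xu|\leq N$.  Let $P$ be the product, in
  any order, of the expressions $w^\ast$ for $1\leq|w|\leq N$, and put
  $E(s)=PPP$.

  Consider $z\in T(s)$.  If $|z|<N$, then $z\in E(s)$.  Otherwise,
  write $z=xu^kz'$ with $u\neq\varepsilon$, $|xu|\leq N$,
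  $s\cdot x\leq s\cdot xu$, and $k$ maximal for this $x$ and $u$.  If
  $|z'|<|u|$, then again $z\in E(s)$.  If not, then $z'=vy$ with
  $|v|=|u|$, and $v\neq u$ by maximality.  By \eqref{eq:acc}, the trace
  $vy$ of $s\cdot xu^k$ is also a trace of $s\cdot xu^\omega$.  Hence
  $t=s\cdot xu^\omega v$ is defined, $t\in X(s)$, and
  $z=(xu^kv)\,y\in E(s)\,T(t)$.
\end{proof}

\subsection{Trace Unboundedness}
We now show that a trace bounded system cannot exit forever.

\begin{definition}
  The \emph{rank} $\rk(s)$ is the least $n$ for which there are
  $w_1,\dots,w_n\in\Sigma^+$ such that every trace of $s$ is a suffix
  of a word in $w_1^\ast\cdots w_n^\ast$.  It is $\infty$ if there is
  no such $n$.
\end{definition}

The rank is finite when $T(s)$ is bounded, and by \eqref{eq:mono},
$s\leq t$ implies $\rk(s)\leq\rk(t)$.  The algorithm never computes
it.

\begin{lemma}\label{lem:rank}
  In a cd-WSTS, if $s\exit t$ and $\rk(s)$ is finite, then
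  $\rk(t)<\rk(s)$.
\end{lemma}
\begin{proof}
  Let $t=s\cdot xu^\omega v$ be the exit, and let $w_1,\dots,w_n$
  witness $\rk(s)=n$.  We have $n\geq1$ because $xu$ is a nonempty
  trace of $s$.  Put $m=|w_1|$.

  Take any $y\in T(t)$.  By \eqref{eq:acc}, $xu^kvy\in T(s)$ for some
  $k\geq m$.  Thus $u^mvy$ is a suffix of $w_1^jz$ for some $j$ and
  some $z\in w_2^\ast\cdots w_n^\ast$.  Suppose that $|y|>|z|$.  Then
  $u^mv$ is a factor of $w_1^j$, in which any two letters at distance
  $m|u|$ are equal.  So $v$ repeats the first $|v|$ letters of $u^mv$
  and is a prefix of $u$, which is excluded.  Therefore $y$ is a
  suffix of $z$, and $w_2,\dots,w_n$ witness $\rk(t)\leq n-1$.
\end{proof}

\subsection{The Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Build a tree labeled by states, with $s_0$ at the root.  A node
  labeled $s$ is \emph{subsumed} if one of its proper ancestors has a
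  label $\leq s$, and is then a leaf.  Otherwise it gets one child for
  each state in $X(s)$.  The tree is finitely branching and, as $\leq$
  is a wqo, has no infinite branch.  By K\H{o}nig's Lemma it is
  finite, so the construction terminates.

  If some node is subsumed, then $s_0\exit^\ast r\exit^+ t$ for some
  $r\leq t$.  Were $T(s_0)$ bounded, Lemma~\ref{lem:rank} would make
  all the ranks on this path finite and give
  $\rk(t)<\rk(r)\leq\rk(t)$.  We answer that the system is not trace
  bounded.

  If no node is subsumed, then for a node $\nu$ with label $s$ and
  children $\nu_1,\dots,\nu_\ell$ (where $\ell\geq0$), define the
  bounded expression
  \[
    B(\nu)=E(s)\,B(\nu_1)\cdots B(\nu_\ell)\;.
  \]
  Each $B(\nu_i)$ contains $\varepsilon$, so Lemma~\ref{lem:cover}
  gives $T(s)\subseteq B(\nu)$ by induction from the leaves.  We answer
  that the system is trace bounded, and return the expression at the
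  root.
\end{proof}

On the running example, $X(p,0)=X(q,\omega)=\{(q,\omega)\}$, and the
third node of the tree is subsumed by the second.  If the letter $d$
is deleted, then $X(q,\omega)$ is empty and the algorithm returns
$E(p,0)\,E(q,\omega)$.

\section{Forks and Final States}\label{sec:more}

\subsection{Increasing Forks}
An \emph{accelerated run} is a finite sequence of steps, each going
from a state $s$ to some $s\cdot a$ or to some $s\cdot u^\omega$.
Following \citep[Definition~4]{CFS16}, an \emph{increasing fork}
consists of a state $s$ reached from $s_0$ by an accelerated run, two
letters $a\neq b$, an accelerated run from $s\cdot a$ to a state
$\geq s$, and a word $w$ with $s\cdot bw\geq s$.  The equivalence of
(i) and (iii) below is Proposition~5 in~\citep{CFS16}.

\begin{proposition}
  For any cd-WSTS, effective or not, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $T(s_0)$ is unbounded;
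  \item[(ii)] there is an infinite sequence
    $s_0\exit s_1\exit s_2\exit\cdots$;
  \item[(iii)] there is an increasing fork.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Assume (i), and unfold $X$ from $s_0$ without stopping at subsumed
  nodes.  A finite tree would give a bounded expression for $T(s_0)$
  as above, so K\H{o}nig's Lemma yields (ii).

  Assume (ii), and write $r_i=s_i\cdot x_iu_i^\omega$ and
  $s_{i+1}=r_i\cdot v_i$.  Then $r_i\cdot u_i\geq r_i$, since
  $r_i\cdot u_i$ is above all the $s_i\cdot x_iu_i^k$.  As in
  \citep[Lemma~11]{CFS16}, pick $i<j$ with $r_i\leq r_j$, write
  $v_i=zav'$ and $u_i=zbu'$ with $a\neq b$, and put $s=r_i\cdot z$.
  Then $s\cdot bu'z\geq s$, and an accelerated run leads from
  $s\cdot a$ through $r_j$ to $r_j\cdot z\geq s$.  This is (iii).

  Assume (iii), and suppose that $T(s_0)$ is bounded.  The rank cannot
  increase along an accelerated run: by \eqref{eq:acc}, each trace of
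  the target of a step is a suffix of a trace of its source.  Hence
  $\rk(s)$ is finite and $\rk(s)\leq\rk(s\cdot a)$.  But
  $t=s\cdot(bw)^\omega a$ satisfies $s\exit t$ and $t\geq s\cdot a$,
  so $\rk(s\cdot a)\leq\rk(t)<\rk(s)$ by Lemma~\ref{lem:rank}, a
  contradiction.
\end{proof}

\subsection{Final States}
After their theorem, \citet{CFS16} remark that it carries over to the
language $L=\{w\mid s_0\cdot w\in F\}$, where $F$ is an upward closed
set of final states.  We obtain this when the system is also
$\mathsf{Pred}$-effective and $F$ is \emph{open} and given by a finite
basis.  The set $R$ of states from which $F$ is reachable is then
open, and the backward algorithm \citep{ACJT00,FS01} decides
membership in it.  Deleting the transitions that end outside $R$ leaves an
$\infty$-effective cd-WSTS whose traces are $\varepsilon$ and the
prefixes of the words of $L$.  A language is bounded if and only if
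its set of prefixes is, so Theorem~\ref{thm:main} applies.

Openness cannot simply be dropped.  Let $h\leq\omega$ be the running
time of a Turing machine.  Take as states the disjoint union of
$\nat\cup\{\omega\}$ and of the pointwise ordered set of nonincreasing
infinite sequences over $\nat\cup\{\omega\}$.  This is a continuous
dcpo, and a wqo by Higman's Lemma, the sequences being eventually
constant.  Let $s_0=0$ and $n\cdot a=n+1$.  Let $n\cdot b$ be the
sequence of $\min(n,h)$ entries $\omega$ followed by $n,n,\dots$, and
let $c$ and $d$ both drop the first entry of a sequence.  These maps
are partial continuous and computable, and the only nontrivial
accelerations lead from $n$ to $\omega$.  Predecessor bases are
computable too: for $b$ and a target with exactly $j<\omega$ leading
entries $\omega$, some finite $n$ is a predecessor if and only if
$h\geq j$.  With $F$ the upward closure of $(\omega,0,0,\dots)$, we get
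\[
  L=\{a^nbz\mid n\in\nat,\ z\in\{c,d\}^\ast,\ |z|<\min(n,h)\}\;,
\]
which is bounded if and only if the machine halts.

\section{Two Trees Suffice}
The algorithm for Theorem~\ref{thm:main} is the termination test for
WSTS run at two levels: on transitions, to find the loops, and on
exits, to compare what lies beyond them.  The wqo makes both trees
finite.  Determinism ensures in Lemma~\ref{lem:cover} that a trace
starting with $xu^k$ really follows the loop, and continuity is needed
only in Lemma~\ref{lem:rank}, to bring the traces of a limit state
back to finite runs.  We have made no attempt to keep the resulting
expression small; already for Petri nets, its size admits no
primitive-recursive bound \citep[Section~5.2]{CFS16}.

\begin{thebibliography}{11}

\bibitem[Abdulla et~al.(2000)]{ACJT00}
P.~A. Abdulla, K.~\v{C}er\=ans, B.~Jonsson, and Y.-K. Tsay.
Algorithmic analysis of programs with well quasi-ordered domains.
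\emph{Inform. and Comput.}, 160(1--2):109--127, 2000.

\bibitem[Anand et~al.(2024)]{ASSZ24}
A.~Anand, S.~Schmitz, L.~Sch\"utze, and G.~Zetzsche.
Verifying unboundedness via amalgamation.
In \emph{Proc. LICS}, 2024.  arXiv:2405.10296.

\bibitem[Bardin et~al.(2005)]{BFLS05}
S.~Bardin, A.~Finkel, J.~Leroux, and Ph.~Schnoebelen.
Flat acceleration in symbolic model checking.
In \emph{Proc. ATVA}, \emph{Lect. Notes in Comput. Sci.} 3707, pages
474--488, 2005.

\bibitem[Blondin et~al.(2020)]{BFG20}
M.~Blondin, A.~Finkel, and J.~Goubault-Larrecq.
Forward analysis for WSTS, part~III: Karp-Miller trees.
\emph{Logic. Meth. Comput. Sci.}, 16(2:13), 2020.

\bibitem[Chambart et~al.(2016)]{CFS16}
P.~Chambart, A.~Finkel, and S.~Schmitz.
Forward analysis and model checking for trace bounded WSTS.
\emph{Theor. Comput. Sci.}, 637:1--29, 2016.  Statement numbers refer
to arXiv:1004.2802.

\bibitem[Czerwi\'nski et~al.(2018)]{CHZ18}
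W.~Czerwi\'nski, P.~Hofman, and G.~Zetzsche.
Unboundedness problems for languages of vector addition systems.
In \emph{Proc. ICALP}, 2018.  arXiv:1802.06683.

\bibitem[Finkel(1990)]{F90}
A.~Finkel.
Reduction and covering of infinite reachability trees.
\emph{Inform. and Comput.}, 89(2):144--179, 1990.

\bibitem[Finkel and Goubault-Larrecq(2012)]{FG12}
A.~Finkel and J.~Goubault-Larrecq.
Forward analysis for WSTS, part~II: Complete WSTS.
\emph{Logic. Meth. Comput. Sci.}, 8(3), 2012.

\bibitem[Finkel and Schnoebelen(2001)]{FS01}
A.~Finkel and Ph.~Schnoebelen.
Well-structured transition systems everywhere!
\emph{Theor. Comput. Sci.}, 256(1--2):63--92, 2001.

\bibitem[Ginsburg and Spanier(1964)]{GS64}
S.~Ginsburg and E.~H. Spanier.
Bounded ALGOL-like languages.
\emph{Trans. Amer. Math. Soc.}, 113:333--368, 1964.

\bibitem[Karp and Miller(1969)]{KM69}
R.~M. Karp and R.~E. Miller.
Parallel program schemata.
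\emph{J. Comput. Syst. Sci.}, 3(2):147--195, 1969.

\end{thebibliography}
\end{document}
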